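# Strong Optimality for Bang-Bang and Singular Controls with Singular Arcs of Higher Order

Claude

*Autonomous unpublished manuscript*

**Abstract** Smooth control-affine problems with control bounds, endpoint equality constraints and fixed final time are considered. Vossen showed that sufficient conditions for optimality within a fixed switching structure require only first-order variational derivatives of the state. We obtain conditions of this kind for strong local optimality, with quadratic growth, among all admissible controls. Under a rank condition they are also necessary for such growth. Any finite number of regular bang arcs and unsaturated singular arcs is allowed, provided that only one switching function vanishes at a time. Each singular arc has to satisfy a bracket condition of some order $q$ along the extremal, which is void for $q=1$. For $q\ge2$, the variational equation acquires additional inputs whose cost depends on the control bounds. For $q=2$, this cost is computed up to one scalar coefficient. In an example, optimality is decided by a control bound that is never active.

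**Keywords** Bang-bang control · Singular control of higher order · Strong local minimum · Variational derivatives

## 1 Introduction

For regular bang-bang controls, second-order sufficient conditions (SSC) in the problem of optimizing the switching times imply strong local optimality, cf. Agrachev et al. [1] and Osmolovskii/Maurer [2]. Vossen [3] extended this induced problem to controls with singular arcs in feedback form. His main result [3, Theorem 4.1] states that its SSC can be checked with first-order variational derivatives of the state. They certify optimality only among controls of the same structure, and the comparison with all admissible controls is left open there.

Conditions which are not tied to a control structure are due to Dmitruk [4] for totally singular controls and to Aronna et al. [5] for scalar bang-singular controls. Poggiolini/Stefani [6, 7] proved strong optimality of bang-singular-bang and bang-bang-singular extremals. These criteria require coercivity after one Goh transformation. They therefore fail on arcs where Kelley's quantity vanishes, and Chittaro/Poggiolini [8] list degenerate singular arcs as a remaining problem.

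For such arcs one has the necessary conditions of Kelley et al. [9] and Krener [10], and the chattering syntheses of Zelikin/Borisov [11]. Lewis [12] pointed out that the order of an arc along an extremal may exceed the intrinsic order of the system, and that this affects the junction conditions.

We give conditions for strong optimality of finite concatenations whose singular arcs may have higher, not necessarily intrinsic, order. Under Assumptions 3.1–3.3 they are sufficient for quadratic growth, and under a rank condition also necessary. No feedback form is needed. As in [3], the state enters only through its first-order variational equation. The new effect is that fast oscillations of the control move the state along nonlinear brackets, at a cost comparable to the second variation. We determine this cost by a cell problem and identify the additional condition needed at junctions.

Several tools are borrowed. The change of variables iterates Goh's transformation [13] in the manner of Sussmann's product expansion [14]. Weighing brackets by interpolation inequalities is familiar from controllability theory, cf. Beauchard/Marbach [15]. A Legendre-type condition on cycles which depends on the control set appears for first-order arcs in [4]. The lower bound uses the blow-up method of Fonseca/Müller [16].

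Section 2 states the problem. Section 3 introduces the assumptions, the cell problems and the transformation. Section 4 expands the Lagrangian and ends with the main result, Theorem 4.1. Section 5 treats order two explicitly and gives an example in which the SSC of [3] hold although the control is not optimal.

## 2 The Problem and Its Necessary Optimality Conditions

With $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $x_b=(x(0),x(t_f))$, consider

$$
\begin{aligned}
\min\quad& g(x_b),\\
\text{s.t.}\quad&\dot x=f(t,x,u)=f_1(t,x)+f_2(t,x)u,\qquad \phi(x_b)=0\in\mathbb R^r,\\
&u(t)\in U=\textstyle\prod_k[u_k^{\min},u_k^{\max}].
\end{aligned}
$$

The data are $C^\infty$ and $t_f$ is fixed. A *process* is a solution $(x,u)$ of the state equation with measurable $u(t)\in U$. It is *admissible* if $\phi(x_b)=0$. A *strong local minimum* is a minimum among the admissible processes with uniformly close states.

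Put $H=\lambda f$ and $l=g+\rho\phi$. We fix an admissible process $(\hat x,\hat u)$ and multipliers $(\lambda,\rho)$ satisfying the minimum principle

$$
\dot\lambda=-H_x,\quad \lambda(0)=-l_{x_0},\quad\lambda(t_f)=l_{x_f},\quad \sigma(t)(u-\hat u(t))\ge0\quad\forall u\in U,
$$

where $\sigma=\lambda f_2$. Omitted arguments refer to this extremal. For another process we write

$$v=u-\hat u,\qquad \delta x=x-\hat x,\qquad \Delta l=l(x_b)-l(\hat x_b).$$

Thus $\sigma_kv_k\ge0$ for each $k$, and $\Delta l$ is the cost increment if the process is admissible.

The jump at a switching time $t_i$ is denoted by $[\,\cdot\,]^i$, and $D^i(H)=-\dot\sigma(t_i)[\hat u]^i$. Lie brackets are $[X,Y]=\operatorname{ad}_XY=Y_xX-X_xY$. The letters $c,C$ denote positive constants.

## 3 Auxiliary Problems on Singular Arcs

### 3.1 Basic Assumptions

**Assumption 3.1** The interval $[0,t_f]$ consists of finitely many closed bang and singular arcs. On a bang arc, $\hat u$ is a vertex of $U$. On a singular arc, $\sigma_k\equiv0$ for one $k$, the component $\hat u_k$ is $C^\infty$ up to the ends with values in $(u_k^{\min},u_k^{\max})$, and the other components are constant. The singular arcs are disjoint.

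**Assumption 3.2** At each time at most one component of $\sigma$ vanishes. Outside the singular arcs this happens only on the set $\Theta\subset(0,t_f)$ of switching times between bang arcs, and $D^i(H)>0$ for $t_i\in\Theta$.

Let $S=[a,b]$ be a singular arc with singular component $k$. Extend $\hat u|_S$ to a smooth function $u^s$, keeping the other components constant. Put $F(t,x)=f(t,x,u^s(t))$, let $X_1$ be the $k$th column of $f_2$, and set

$$X_{j+1}=-\partial_tX_j-[F,X_j].$$

For $q\ge1$, the weight of $\mu\in\mathbb N_0^q$ is $\operatorname{wt}\mu=\sum j\mu_j$. We call $\mu$ *reduced* if its first nonzero entry $\mu_j$ is at least 2, and then define

$$
b_\mu=\frac1{\mu!}\operatorname{ad}_{X_q}^{\mu_q}\cdots\operatorname{ad}_{X_{j+1}}^{\mu_{j+1}}\operatorname{ad}_{X_j}^{\mu_j-1}X_{j+1}.
$$

The index $(0,\dots,0,1)$ also counts as reduced, with $b_\mu=X_{q+1}$.

**Assumption 3.3** Each singular arc $S$ is assigned an order $q=q(S)$ such that, along the extremal on $S$ and for all reduced $\mu$,

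(a) $\lambda b_\mu=0$ if $\operatorname{wt}\mu<2q$;

(b) $b_\mu=0$ and $\lambda(b_\mu)_x=0$ if $\operatorname{wt}\mu<q$.

**Remark 3.1** On $S$ we have $\lambda X_{j+1}=(-1)^j\sigma_k^{(j)}=0$. Hence the assumption is void for $q=1$. For $q=2$ it says that Kelley's quantity $\lambda[X_1,X_2]$ and $\lambda[X_1,[X_1,X_2]]$ vanish on $S$. Proposition 5.1 shows that, under a rank condition, the second requirement follows from the first at a minimum. For every $q$, the assumption holds in the intrinsic case, where $[X_j,X_{j+1}]\equiv0$ for $j<q$.

### 3.2 Cell Problems

For $t\in S$ and $y\in\mathbb R^q$ define, with $\mu$ running over reduced indices,

$$
L_t(y)=\sum_{\operatorname{wt}\mu=2q}\lambda b_\mu\,y^\mu,\qquad M(y)=(y^\mu)_{\operatorname{wt}\mu=q}\in\mathbb R^N,\qquad |y|_*=\sum_j|y_j|^{1/j}.
$$

Let $B(t)$ have the columns $b_\mu$ and $Q(t)$ the rows $\lambda(b_\mu)_x$, where $\operatorname{wt}\mu=q$. Put $V_t=[u_k^{\min},u_k^{\max}]-u_k^s(t)$. This interval has $0$ in its interior.

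A *chain* is a locally Lipschitz function $y=(y_1,\dots,y_q)$ with $\dot y_j=y_{j-1}$ for $j\ge2$. Its *input* is $\dot y_1$, and it is *free* if the input vanishes. The scaled chain $y_j^\varepsilon(s)=\varepsilon^jy_j(s/\varepsilon)$ has the same input values as $y$.

For compactly supported chains, the Gagliardo–Nirenberg inequality [17] reads

$$\|y_j\|_{L^{2q/j}}\le C\|y_q\|_{L^2}^{j/q}\|\dot y_1\|_\infty^{1-j/q}.$$

On a fixed compact interval it holds for all chains after adding $C\|y_q\|_{L^2}$ on the right. Therefore

$$\int|y|_*^{2q}\le C\int y_q^2 \tag{1}$$

for compactly supported chains with uniformly bounded inputs. On a fixed interval, (1) holds for uniformly bounded chains with uniformly bounded inputs.

**Definition 3.1** A *cell* is a chain on some interval $[0,T]$ which vanishes at both ends. It is *$t$-admissible* if its input lies in $V_t$. The mean over $[0,T]$ is denoted by $\langle\cdot\rangle$. We set

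$$E_t(p)=\sup_y\,\langle p\cdot M(y)-L_t(y)\rangle,\qquad W_t(w)=\sup_{p\in\mathbb R^N}\,(p\cdot w-E_t(p)),$$

where $y$ runs over all $t$-admissible cells.

A *junction* is an endpoint $t_0$ of $S$ in $(0,t_f)$. Let $\Delta$ be the bang value minus the singular value of $\hat u_k$ at $t_0$. Let $y^\circ$ be the chain on $\mathbb R$ which vanishes on the singular side of $s=0$ and has input $\Delta$ on the bang side. Our two pointwise conditions are the following.

**(C1)** There is $c>0$ with $\langle L_t(y)\rangle\ge c\langle y_q^2\rangle$ for all $t\in S$ and all $t$-admissible cells.

**(C2)** At each junction $t_0$ there is $c>0$ with

$$\int_{\mathbb R}\big(L_{t_0}(y^\circ+\eta)-L_{t_0}(y^\circ)\big)\,ds\ge c\int_{\mathbb R}\eta_q^2\,ds$$

for all compactly supported chains $\eta$ with $\dot y_1^\circ+\dot\eta_1\in V_{t_0}$.

Testing (C1) with long cells on which $y_q$ is mostly constant gives the strict generalized Legendre–Clebsch condition $\lambda[X_q,X_{q+1}]>0$.

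**Proposition 3.1** *Under (C1), $E$ is continuous in $(t,p)$, $0\le E_t(p)\le C|p|^2$, and $E_t(\delta p)=\delta^2E_t(p)$ for $\delta>0$.*

*Proof* The zero cell gives $E_t\ge0$, and scaling gives the homogeneity. By (C1) and (1), $\langle L_t(y)\rangle\ge c\langle|y|_*^{2q}\rangle$. Since $|M(y)|\le C|y|_*^q$, the upper bound follows, and only cells with $\langle|y|_*^{2q}\rangle\le C|p|^2$ matter. For such a cell, $(1-C|t-t'|)y$ is $t'$-admissible when $t'$ is near $t$. Passing to this cell and to $(t',p')$ changes the mean by $O(|t-t'|+|p-p'|)$, locally uniformly. □

We shall use another form of (C2). Write $L=L_{t_0}$ and

$$\mathcal R^\circ(s,\eta)=L(y^\circ+\eta)-L(y^\circ)-L_y(y^\circ)\eta.$$

Solve $\dot\chi_j^\circ=-\chi^\circ_{j+1}-L_{y_j}(y^\circ)$ with $\chi^\circ(0)=0$ and $\chi^\circ_{q+1}=0$. Then $\sigma^\circ=\chi_1^\circ$ is a multiple of $s^{2q}$ on the bang side and zero on the other side. After integration by parts, (C2) reads

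$$\int\big(\sigma^\circ\dot\eta_1+\mathcal R^\circ(s,\eta)\big)ds\ge c\int\eta_q^2\,ds. \tag{2}$$

If $t_0\in S$ is not a junction, we put $y^\circ=0$. Then (2) is (C1) at $t_0$.

### 3.3 Transformation Near a Singular Arc

Fix a short enlargement $I=[a',b']\subset[0,t_f]$ of $S$, called its *window*. It extends beyond each junction. The windows are disjoint and do not meet $\Theta$. Let $v^b$ be $v$ with the $k$th component replaced by zero on the window of each arc with singular component $k$.

Let $e^{sX}$ be the flow of $X(t,\cdot)$ with $t$ frozen, and put

$$\Psi(t,y,\xi)=e^{y_1X_1}\circ\cdots\circ e^{y_qX_q}(\xi).$$

**Proposition 3.2** *Let $y$ be a small chain on $I$ with input $u_k-u_k^s$. The substitution $x=\Psi(t,y,\xi)$ turns the state equation into*

$$\dot\xi=Y(t,y,\xi)+Z(t,y,\xi)v^b,\qquad Z=\Psi_\xi^{-1}f_2(t,\Psi).$$

*Here $Y$ is smooth, and the Taylor series of $\tilde Y=Y-F$ at $y=0$ is $\sum_{\mu\text{ reduced}}y^\mu b_\mu$.*

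*Proof* The term $f_2v^b$ is simply pulled back, so let $v^b=0$. Put $y_0=\dot y_1$, $z_0=x$ and $z_{j-1}=e^{y_jX_j}(z_j)$. We claim that $\dot z_j=F+y_jX_{j+1}+A_j$, where $A_0=0$ and

$$A_j=(e^{y_jX_j})^*A_{j-1}+\int_0^{y_j}\big((e^{sX_j})^*X_{j+1}-X_{j+1}\big)ds.$$

For $j=0$ this is the state equation. In step $j$, the term $y_{j-1}X_j$ cancels because $\dot y_j=y_{j-1}$. The other terms are pulled back, and the time dependence of $X_j$ contributes $-\int_0^{y_j}(e^{sX_j})^*\partial_tX_j\,ds$. The identity $\frac d{ds}(e^{sX})^*=(e^{sX})^*\operatorname{ad}_X$ now gives both the claim and the Taylor series. □

Let $\hat y$ be the chain with input $\hat u_k-u^s_k$ which vanishes on $S$, and define $\hat\xi$ by $\hat x=\Psi(t,\hat y,\hat\xi)$. The windows are chosen so short that $\Psi$ is defined near this curve. A hat on $Y$ or its derivatives means evaluation along it.

Put $\chi=\lambda\Psi_y$ and $\psi=\lambda\Psi_\xi$. The derivative of $\Psi$ maps solutions of the linearized $(y,\xi)$-system to solutions of the linearized $x$-system, on which $\lambda$ is constant. Hence

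$$\dot\psi=-\psi\hat Y_\xi,\qquad\dot\chi_j=-\chi_{j+1}-\psi\hat Y_{y_j},\qquad\chi_{q+1}=0,\qquad\chi_1=\sigma_k. \tag{3}$$

On $S$ we have $\hat\xi=\hat x$, $\psi=\lambda$ and $\chi=0$. With $\tau=\operatorname{dist}(t,S)$ and $\Lambda(t,y)=\psi\tilde Y(t,y,\hat\xi)$, define

$$
\begin{aligned}
\mathcal Y(t,\eta)&=Y(t,\hat y+\eta,\hat\xi)-\hat Y,\qquad
\mathcal Q(t,\eta)=\psi\big(Y_\xi(t,\hat y+\eta,\hat\xi)-\hat Y_\xi\big),\\
\mathcal R(t,\eta)&=\Lambda(t,\hat y+\eta)-\Lambda(t,\hat y)-\Lambda_y(t,\hat y)\eta,\\
\omega(t,\eta)&=|\eta|_*^q+\textstyle\sum_j\tau^{q-j}|\eta_j|.
\end{aligned}
$$

Note that $\omega(t,\eta+P)\le C(\omega(t,\eta)+|P|)$ for $|P|\le1$.

**Proposition 3.3** *For small $\eta$ the following hold.*

(i) *On $I$, the functions $\mathcal Y,\mathcal Q,\mathcal R_\eta$ are $O(\omega)$, and $\mathcal R=O(\omega^2)$.*

(ii) *On $S$, $\mathcal Y=BM(\eta)+O(|\eta|_*^{q+1})$, $\mathcal Q=M(\eta)^TQ+O(|\eta|_*^{q+1})$ and $\mathcal R=L_t(\eta)+O(|\eta|_*^{2q+1})$.*

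(iii) *For $t_0\in S$ and $t\in I$ near $t_0$, with constants independent of $t_0$,*

$$|\mathcal R(t,\eta)-\mathcal R^\circ(t-t_0,\eta)|\le C(|t-t_0|+|\eta|_*)\,\omega^2,\qquad\sigma_k(t)=\sigma^\circ(t-t_0)+O(\tau^{2q+1}).$$

*Moreover, $\mathcal R^\circ$ obeys the same bounds as $\mathcal R$ in (i).*

*Proof* Let $G(t,y)$ have bounded $y$-derivatives of all orders. Say that $G$ *has weight $d$* if $\partial_y^\mu G(t,0)=O(\tau^{d-\operatorname{wt}\mu})$ for $\operatorname{wt}\mu<d$. Taylor's formula then gives

$$\partial_y^\mu G(t,y)=O\big((\tau+|y|_*)^{d-\operatorname{wt}\mu}\big),\qquad\operatorname{wt}\mu\le d. \tag{4}$$

Continue $(\hat x,\lambda)|_S$ to a solution $(x^s,\lambda^s)$ of the state and adjoint equations on $I$ with control $u^s$, and use it to define $L_t$ on $I$. A smooth function which vanishes on $S$ is $O(\tau^d)$ for every $d$. By Assumption 3.3, therefore, $\tilde Y(t,y,x^s)$ and $\lambda^s\tilde Y_\xi(t,y,x^s)$ have weight $q$, and $\lambda^s\tilde Y(t,y,x^s)-L_t(y)$ has weight $2q+1$.

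Since $|\hat y|_*=O(\tau)$, Gronwall's inequality gives first $\hat\xi-x^s=O(\tau^{q+1})$ and then, by (3), $\psi-\lambda^s=O(\tau^{q+1})$. Thus $\tilde Y(t,y,\hat\xi)$ and $\psi\tilde Y_\xi(t,y,\hat\xi)$ have weight $q$. With $\tilde Y$ evaluated at $x^s$, we also have

$$\Lambda=\lambda^s\tilde Y+(\psi-\lambda^s)\tilde Y+\lambda^s\tilde Y_\xi(\hat\xi-x^s)+O(\tau^{2q+2}),$$

together with all $y$-derivatives. So $\Lambda-L_t$ has weight $2q+1$. Now (i) and (ii) follow from (4), Taylor's formula and $(\tau+|\eta|_*)^{q-j}|\eta_j|\le C\omega$. The same argument applies to $\mathcal R^\circ$.

Next, $\hat y_j-y^\circ_j=O(\tau^{j+1})$. For $0\le s\le1$, the $(i,j)$ entries of $\Lambda_{yy}(t,\hat y+s\eta)$ and $L_{yy}(y^\circ+s\eta)$ therefore differ by at most

$$C(|t-t_0|+|\eta|_*)(\tau+|\eta|_*)^{2q-i-j}.$$

This gives the first estimate in (iii). Finally, $\Lambda_{y_j}(t,\hat y)-L_{y_j}(y^\circ)=O(\tau^{2q+1-j})$. Integrating (3) for $j=q,\dots,1$ yields $\chi_j-\chi_j^\circ=O(\tau^{2q+2-j})$. □

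## 4 Variational Derivatives and Optimality

### 4.1 Variational Derivatives of the States

**Definition 4.1** A *direction* $\bar z$ consists of $\bar x_0\in\mathbb R^n$, numbers $\bar t_i$ for $t_i\in\Theta$, and a pair $(w,h)\in L^2(S;\mathbb R^N)\times\mathbb R^q$ for each singular arc. Its state variation $\bar x$ solves

$$\bar x(0)=\bar x_0,\qquad\dot{\bar x}=f_x\bar x+Bw, \tag{5}$$

where $Bw$ is absent on bang arcs. It jumps by $-[f]^i\bar t_i$ at $t_i\in\Theta$ and by $\sum_jh_jX_j$ at the right end $b$ of each singular arc. Its final value, including a possible jump at $t_f$, is $\bar x_f$. The direction is *critical* if $\phi_{x_0}\bar x_0+\phi_{x_f}\bar x_f=0$.

Thus $\bar x$ is obtained from the fundamental matrix of $f_x$ by variation of constants. Define

$$
\begin{aligned}
\Omega_0(\bar z)={}&\tfrac12l''[(\bar x_0,\bar x_f)]^2+\tfrac12\int_0^{t_f}H_{xx}[\bar x]^2dt-\tfrac12\sum_\Theta\bar t_i[H_x]^i\big(\bar x(t_i^-)+\bar x(t_i^+)\big)\\
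&+\sum_S\Big(\int_Sw^TQ\bar x\,dt+J_S\Big),\\
J_S={}&\sum_jh_j\,\lambda(X_j)_x\Big(\bar x(b^-)+\tfrac12h_jX_j+\sum_{i>j}h_iX_i\Big)\Big|_{t=b},\\
\Omega(\bar z)={}&\Omega_0(\bar z)+\tfrac12\sum_\Theta D^i(H)\bar t_i^2+\sum_S\int_SW_t(w)\,dt.
\end{aligned}
$$

Under (C1) we have $W_t\ge0$, and $\Omega$ takes values in $(-\infty,\infty]$. Our last condition is

**(C3)** $\Omega(\bar z)>0$ for every critical direction $\bar z\ne0$.

For a process, let $\eta$ be the chain on $I$ with input $v_k$ and $\eta(a')=0$. Growth will be measured by

$$\gamma=|\delta x(0)|^2+\|v^b\|_{L^1}^2+\sum_S\Big(\int_I\eta_q^2\,dt+|\eta(b')|^2\Big).$$

This quantity vanishes only for the reference process.

**Lemma 4.1** *Every process satisfies $\int_I\omega(t,\eta)^2dt\le C\gamma$ and $\|v^b\|_{L^1}^2\le C\int\sigma v^b\,dt$. If $\gamma\to0$, then $\eta\to0$ and $x\to\hat x$ uniformly. Under (C1), uniform convergence $x\to\hat x$ implies $\gamma\to0$.*

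*Proof* The term $|\eta|_*^{2q}$ is bounded by (1). On $[a',a]$ the input $v_k$ has one sign and $\eta(a')=0$, so all $\eta_j$ have this sign. Taylor's formula gives

$$|\eta_q(a-\tau/2)|\ge c\,\tau^{q-j}|\eta_j(a-\tau)|,$$

which bounds the other terms of $\omega$ there. On $[b,b']$, subtract the free chain with value $\eta(b')$ at $b'$ and argue backwards in time.

Wherever a component of $v^b$ can be nonzero, the corresponding switching function has modulus at least $c\min(1,\operatorname{dist}(t,\Theta))$. Since $v$ is bounded, the second inequality follows.

If $\gamma\to0$, then $\eta\to0$ uniformly by the Arzelà–Ascoli theorem. So $v\to0$ weakly$^*$, and $x\to\hat x$ uniformly because the control enters linearly.

Conversely, let $x\to\hat x$ uniformly and let $v^*$ be a weak$^*$ limit of $v$. Then $f_2v^*=0$. Hence $\sigma v^*=0$, so only the singular components of $v^*$ on the singular arcs can be nonzero. There $X_1v_k^*=0$.

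The zeros of $X_1(t,\hat x(t))$ on $S$ are isolated. Indeed, at an accumulation point all its time derivatives would vanish. Then all $X_j$ would vanish at that point, contradicting $\lambda[X_q,X_{q+1}]>0$. Thus $v^*=0$. It follows that $\eta\to0$ and $\int\sigma v^b\to0$, so $\gamma\to0$. □

### 4.2 Expansion of the Lagrangian

In the sequel we consider sequences of processes and of numbers $\delta\downarrow0$, and suppress the index.

**Proposition 4.1** *Let $\gamma=O(\delta^2)$. Then*

$$\Delta l=(1+o(1))\int\sigma v\,dt+O(\delta^2). \tag{6}$$

*If also $\int\sigma v=O(\delta^2)$, then a subsequence has a limit direction $\bar z$ in the following sense:*

- *$\delta x(0)/\delta\to\bar x_0$ and $\delta x(t_f)/\delta\to\bar x_f$;*
- *$v^b/\delta$ tends weakly$^*$ to the measure with masses $-[\hat u]^i\bar t_i$ at $t_i\in\Theta$;*
- *$M(\eta)/\delta\rightharpoonup w$ in $L^2(S)$;*
- *$\eta/\delta\to\bar\eta$ at $b'$ and locally uniformly on $I\setminus S$, where $\bar\eta=0$ left of $S$, and on $[b,b']$ it is the free chain with $\bar\eta(b)=h$.*

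*Along this subsequence,*

$$\delta^{-2}\Delta l=\Omega_0(\bar z)+\delta^{-2}\int\sigma v^b\,dt+\sum_S\mathcal E_S+o(1), \tag{7}$$

*where*

$$\mathcal E_S=\delta^{-2}\int_I\big(\sigma_kv_k+\mathcal R(t,\eta)\big)dt-\tfrac12\int_{I\setminus S}\Lambda_{yy}(t,\hat y)[\bar\eta]^2dt.$$

*Proof* On a window write $x=\Psi(t,\hat y+\eta,\hat\xi+\zeta)$. Then

$$\dot\zeta=\mathcal Y(t,\eta)+(\hat Y_\xi+o(1))\zeta+O(|v^b|). \tag{8}$$

Apply Gronwall's inequality successively on and between the windows. By Lemma 4.1 and Proposition 3.3(i), $\zeta=O(\delta)$ on the windows, and $\delta x=O(\delta)$ off the windows and at their ends. The transversality conditions give

$$\Delta l=[\lambda\,\delta x]_0^{t_f}+\tfrac12l''[x_b-\hat x_b]^2+o(\delta^2).$$

Off the windows,

$$\frac d{dt}(\lambda\,\delta x)=\sigma v+\tfrac12H_{xx}[\delta x]^2+v^TH_{ux}\delta x+o(\delta^2+\delta|v|). \tag{9}$$

On a window, (3) yields

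$$\frac d{dt}(\chi\eta+\psi\zeta)=\sigma v+\mathcal R+\mathcal Q\zeta+\tfrac12\psi\hat Y_{\xi\xi}[\zeta]^2+o(\delta^2+|v^b|), \tag{10}$$

and there $|v^b|\le C\sigma v^b$. At the ends of a window,

$$\lambda\,\delta x=\chi\eta+\psi\zeta+\tfrac12\lambda\Psi''[(\eta,\zeta)]^2+o(\delta^2), \tag{11}$$

where primes denote derivatives in $(y,\xi)$. Adding these identities proves (6).

Now let $\int\sigma v=O(\delta^2)$. Each component of $v$ then has $L^1$-norm $O(\delta^2)$ on compact sets where its switching function has no zero. Passing to a subsequence gives the stated limits of $\delta x(0)$, $v^b$, $\eta$ and $M(\eta)$.

The functions $\mathcal Y/\delta$ and $\mathcal Q/\delta$ are bounded in $L^2(I)$. Their weak limits are $Bw$ and $w^TQ$ on $S$, and $\hat Y_y\bar\eta$ and $\psi\hat Y_{y\xi}[\bar\eta,\cdot\,]$ on $I\setminus S$. By (8), $\zeta/\delta$ converges uniformly to some $\bar\zeta$. Set $\bar x=\bar\zeta$ on $S$, $\bar x=\Psi'(\bar\eta,\bar\zeta)$ on $I\setminus S$, and $\bar x=\lim\delta x/\delta$ elsewhere. This is the function of Definition 4.1.

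Near $t_i\in\Theta$ let $k$ be the switching component and put $A(t)=\int_{t_i-\varrho}^tv_k$. For $|t-t_i|\le\varrho$,

$$\delta x(t)=\delta x(t_i-\varrho)+f_{u_k}(t_i)A(t)+O(\varrho\delta)+o(\delta).$$

Since $v_kA=\frac d{dt}A^2/2$, letting $\delta\to0$ and then $\varrho\to0$ shows that the third term of (9) produces the sum over $\Theta$ in $\Omega_0$.

On each component of $I\setminus S$ we have

$$\int\psi\hat Y''[(\bar\eta,\bar\zeta)]^2dt+\big[\lambda\Psi''[(\bar\eta,\bar\zeta)]^2\big]=\int H_{xx}[\bar x]^2dt,$$

where the outer bracket is the increment over the component. To see this, apply (9)–(11) to solutions with control $\hat u$ and perturbed initial values of $(y,\xi)$, and compare the second-order terms.

This identity moves the boundary terms in (11) from $a',b'$ to $a,b$. The term at $a$ vanishes, since $\bar\eta=0$ there and $\Psi(t,0,\cdot)$ is the identity. The term at $b$ is $J_S$. Passing to the limit in (9) and (10) gives (7). □

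### 4.3 Lower Bounds

**Proposition 4.2** *Assume (C1) and (C2). In (7), along a further subsequence,*

$$\lim\delta^{-2}\int\sigma v^b\ge\tfrac12\sum_\Theta D^i(H)\bar t_i^2,\qquad\lim\mathcal E_S\ge\int_SW_t(w)\,dt.$$

*If $h=0$, then also $\lim\mathcal E_S\ge c\lim\delta^{-2}\int_I\eta_q^2\,dt$.*

*Proof* Let $m_\pm$ be the integrals of $|v_k|$ over short intervals on the two sides of $t_i\in\Theta$. Since $|v_k|\le|[\hat u_k]^i|$, these intervals contribute at least

$$\frac{|\dot\sigma_k(t_i)|-\varepsilon}{2|[\hat u_k]^i|}\,(m_-^2+m_+^2)$$

to $\int\sigma v^b$, where $\varepsilon$ tends to zero with their length. As $|m_--m_+|/\delta\to|[\hat u_k]^i\bar t_i|$, the first bound follows.

For the other bounds, let $\nu,\Gamma,\pi$ be weak$^*$ limits on $I$ of the bounded measures

$$\delta^{-2}(\sigma_kv_k+\mathcal R)\,dt,\qquad\delta^{-2}(\sigma_kv_k+\omega^2)\,dt,\qquad\delta^{-2}\eta_q^2\,dt.$$

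On $I\setminus S$ we have $\nu\ge\frac12\Lambda_{yy}[\bar\eta]^2dt$ and $\pi=\bar\eta_q^2\,dt$. Hence $\lim\mathcal E_S\ge\nu(S)$, and it suffices to prove

$$\nu\ge c\pi\quad\text{and}\quad\nu\ge W_t(w)\,dt\qquad\text{on }S. \tag{12}$$

*Localization.* Fix $t_0\in S$ and let $J=I\cap[t_0-\varrho,t_0+\varrho]$, where $\varrho$ is small and $\Gamma$ has no atom at $t_0\pm\varrho$. If $t_0\in(a,b)$, take $J\subset(a,b)$ and $P=0$. If $t_0\in\{a,b\}$, let $P$ be the free chain that agrees with $\eta$ at the end of $J$ lying outside $(a,b)$. For small $\delta$ we have $|P|\le C\delta$, with $C$ independent of $\varrho$. Put $\eta'=\eta-P$.

Choose a smooth cutoff $0\le\varsigma\le1$ on $J$. It vanishes near those ends of $J$ that lie in $(a,b)$, and it equals 1 except in zones of length $\varrho'<\varrho$ at these ends. Let $\tilde\eta$ be the chain with

$$\tilde\eta_q=\vartheta\varsigma\eta_q',\qquad\vartheta=1-K\varrho.$$

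It vanishes at both ends of $J$. Leibniz' rule gives $\tilde\eta_j=\vartheta\varsigma\eta'_j+O(\sum_{i>j}|\eta'_i|)$. Since $\eta'\to0$ uniformly, $|\tilde\eta|_*\le2|\eta'|_*$ for small $\delta$.

The input of $\tilde\eta$ is $\vartheta v_k$ on the bang side and $\vartheta\varsigma v_k+o(1)$ on the singular side. The set $V_t$ is Lipschitz in $t$ and contains a fixed neighborhood of $0$. For a fixed large $K$ and small $\delta$, the chain $\tilde\eta(t_0+\cdot)$ is therefore allowed in (2).

*Errors.* We compare (2) for $\tilde\eta$ with the integrals for $\eta$, all divided by $\delta^2$, as $\delta\to0$. By Proposition 3.3:

- Replacing $\eta$ by $\eta'$ changes $\mathcal R$ and $\eta_q^2$ by at most $C(\omega+\delta)\delta$. This costs $O(\sqrt\varrho)$ and occurs only for $t_0\in\{a,b\}$.
- Replacing $\mathcal R$ by $\mathcal R^\circ$ and $\eta'$ by $\vartheta\eta'$ costs $O(\varrho\Gamma(J))$, plus $O(\varrho^2)$ if $P\neq0$.
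- The cutoff costs at most $C(\Gamma(\text{zones})+\varrho')$, which tends to zero with $\varrho'$.
- Either $\sigma^\circ\equiv0$, or $\sigma^\circ=(1+O(\varrho))\sigma_k$ on $J$. In both cases $\sigma^\circ\dot{\tilde\eta}_1\le(1+C\varrho)\sigma_kv_k$.

For $t_0\in\{a,b\}$ we obtain $\nu(J)\ge c\pi(J)-C\sqrt\varrho$. Hence $\nu(\{t_0\})\ge c\pi(\{t_0\})$.

For $t_0\in(a,b)$ we obtain $\nu(J)\ge c\pi(J)-C\varrho\Gamma(J)$. Summing over fine partitions gives $\nu\ge c\pi$ on $(a,b)$. In particular, $\nu\ge0$ on $S$.

*The density of $\nu$.* For $t_0\in(a,b)$, the chain $\tilde\eta$ is a $t_0$-admissible cell. Thus

$$\int_J\big(\delta p\cdot M(\tilde\eta)-L_{t_0}(\tilde\eta)\big)dt\le2\varrho\,\delta^2E_{t_0}(p).$$

The same comparison, with $|M(\vartheta\eta)-M(\eta)|\le C\varrho\,\omega$, gives

$$\nu(J)\ge p\cdot\int_Jw\,dt-2\varrho E_{t_0}(p)-C\varrho\big(\Gamma(J)+|p|\sqrt\varrho\big).$$

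Divide by $2\varrho$ and let $\varrho\to0$. At almost every $t_0$, the Lebesgue density of $\nu$ is at least $p\cdot w(t_0)-E_{t_0}(p)$ for all $p$. Since $\nu\ge0$ on $S$, this proves (12). □

### 4.4 Comparison Processes

For the converse statements we need a rank condition.

**(R)** The linearization of $\phi(x_b)$ with respect to $x(0)$, the times in $\Theta$, and smooth variations of the singular components supported inside the singular arcs is onto $\mathbb R^r$.

Normality of the induced problem in [3] implies (R), since each first-order endpoint variation of that problem is a limit of those above.

A *test sequence* is a sequence of processes with $\gamma+\int\sigma v=O(\delta^2)$ and a limit direction, subject to two requirements. First, $v^b$ results only from shifting the times in $\Theta$ by $O(\delta)$. Second, on each singular arc the singular component stays at distance at least $\delta$ from its bounds.

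**Proposition 4.3** *Assume (R). A test sequence with critical limit direction can be made admissible by changing $x(0)$, the shifts and the singular components uniformly by $o(\delta)$. This changes $\gamma$ and $\Delta l$ by $o(\delta^2)$.*

*Proof* Choose $r$ variations as in (R) whose images form a basis. Let $\Phi(p)$ be the value of $\phi$ after their combination with coefficients $p\in\mathbb R^r$ has been added to the test process. The map $\Phi$ is $C^1$, and its derivative is given by the first-order variational equation. The controls enter linearly and converge weakly$^*$, so $\Phi'(p)$ tends to an invertible matrix as $(\delta,p)\to0$.

Criticality gives $\Phi(0)=o(\delta)$. By the contraction principle, $\Phi$ has a zero $p=o(\delta)$, and the control bounds remain valid. The correction changes $\eta$ by $o(\delta)$ and $\int\sigma v$ by $o(\delta^2)$, and leaves $\bar z$ unchanged. The claim follows from (7) and $\mathcal R_\eta=O(\omega)$. □

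**Proposition 4.4** *Assume (C1). Every direction with $\Omega(\bar z)<\infty$ is the limit direction of a test sequence with $\limsup\delta^{-2}\Delta l\le\Omega(\bar z)$.*

*Proof* A *pattern* on $S$ is a piecewise constant family of cells $y^t$, zero for $t$ near $a$ and $b$, such that $\hat u_k(t)+\dot y^t_1(s)$ stays in a compact subset of $(u_k^{\min},u_k^{\max})$. Let $\mathcal P\subset L^2(S;\mathbb R^N)\times\mathbb R$ consist of all pairs $(w',A)$ such that, for some pattern,

$$w'(t)=\langle M(y^t)\rangle,\qquad A\ge\int_S\langle L_t(y^t)\rangle\,dt.$$

Concatenating copies of two cells averages their means with weights that are dense in $[0,1]$. So $\overline{\mathcal P}$ is the epigraph of a closed convex function $\mathcal W\ge0$ with $\mathcal W(0)=0$.

Clearly $\mathcal W^*(p)\le\int_SE_t(p(t))\,dt$. Equality holds for continuous $p$. Indeed, take a nearly maximizing cell at $t_0$ and multiply it by a factor slightly below 1. By Proposition 3.1 it remains admissible and nearly maximizing for $t$ near $t_0$, and finitely many such neighborhoods cover $S$.

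Both sides are convex and bounded on bounded subsets of $L^2$, so equality extends to all $p$. The Fenchel–Moreau theorem gives $\mathcal W(w)\le\int_SW_t(w)\,dt$. Hence $(w,\int_SW_t(w)\,dt)\in\overline{\mathcal P}$.

Given a pattern, fill each interval of constancy with as many copies as fit of its cell, scaled by $\varepsilon=\delta^{1/q}$. Put $\eta=0$ on the rest of $[a',b]$. As $\delta\to0$,

$$M(\eta)/\delta\rightharpoonup w',\qquad\delta^{-2}\int_SL_t(\eta)\,dt\to\int_S\langle L_t(y^t)\rangle\,dt.$$

Also $\limsup\delta^{-2}\int_S|\eta|_*^{2q}\le CA$, by (C1) and (1). A diagonal choice, with $\delta$ small for each pattern, gives

$$M(\eta)/\delta\rightharpoonup w,\qquad\int_S|\eta|_*^{2q}=O(\delta^2),\qquad\limsup\delta^{-2}\int_SL_t(\eta)\le\int_SW_t(w).$$

To produce $h$, let $\ell=\delta^{1/(2q)}$. We may assume that the pattern vanishes on $[b-\ell,b]$. Let $\bar\eta$ be the free chain with $\bar\eta(b)=h$. On $[b-\ell,b']$ put

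$$\eta_q(t)=\delta\,\varsigma((t-b)/\ell)\,\bar\eta_q(t),$$

where $\varsigma$ is smooth, zero on $(-\infty,-1]$ and one on $[0,\infty)$. On $[b-\ell,b]$ the input is $O(\delta^{1/2})$ and $|\eta|_*^q=O(\delta)$. This layer therefore does not affect the limits above. Beyond $b$ we have $\eta=\delta\bar\eta$ and $v_k=0$.

Finally, take $x(0)=\hat x(0)+\delta\bar x_0$ and shift $t_i$ by $\delta\bar t_i$. Then $\delta^{-2}\int\sigma v^b\to\frac12\sum D^i(H)\bar t_i^2$, and (7) gives the result. □

### 4.5 Main Result

**Theorem 4.1** *Let Assumptions 3.1–3.3 hold. Conditions (C1) and (C2) refer to all singular arcs and junctions.*

(i) *If (C1)–(C3) hold, there are $c,\varepsilon>0$ such that*

$$g(x_b)\ge g(\hat x_b)+c\gamma\quad\text{for every admissible process with }\|x-\hat x\|_\infty<\varepsilon. \tag{13}$$

*In particular, $(\hat x,\hat u)$ is a strict strong local minimum.*

(ii) *Under (R), property (13) implies (C1)–(C3).*

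(iii) *Under (R), a strong local minimum satisfies the inequalities in (C1) and (C2) with $c=0$. If it satisfies (C1), then $\Omega\ge0$ on all critical directions.*

*Conditions (C1), (C2) and the function $W_t$ depend only on the control bounds and on pointwise data along the extremal. Condition (C3) requires in addition only the first-order variational equation (5).*

*Proof* (i) Otherwise there are admissible processes with $x\to\hat x$ uniformly, $\delta^2:=\gamma>0$ and $\Delta l\le o(\delta^2)$. Lemma 4.1 gives $\delta\to0$, and (6) gives $\int\sigma v=O(\delta^2)$. A subsequence has a limit direction $\bar z$, which is critical.

By (7) and Proposition 4.2, $\Omega(\bar z)\le0$. So $\bar z=0$ by (C3), and $\delta x(0)$ and all $\eta(b')$ are $o(\delta)$. Using (7), Lemma 4.1 and the last part of Proposition 4.2, we get

$$\Delta l\ge c\Big(\|v^b\|_{L^1}^2+\sum_S\int_I\eta_q^2\,dt\Big)+o(\delta^2)=(c+o(1))\delta^2.$$

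This is a contradiction.

(ii), (iii) Assume (13) with some $c\ge0$. Let $t_0$ be a junction or an interior point of $S$, let $y$ be a chain allowed in (2), and let $0<\vartheta<1$. Take

$$\eta(t)=\vartheta y^\varepsilon(t-t_0),\qquad\delta^2=\varepsilon^{2q+1},\qquad\varepsilon\downarrow0, \tag{14}$$

and make no other change in the control or the initial state. The functions $M(\eta)/\delta$ are bounded in $L^2$ and their supports shrink to a point. So this is a test sequence with limit direction $0$. By (7) and Proposition 3.3(iii),

$$\delta^{-2}\Delta l\to\int\big(\vartheta\sigma^\circ\dot y_1+\mathcal R^\circ(s,\vartheta y)\big)ds,\qquad\delta^{-2}\gamma=\vartheta^2\int y_q^2\,ds.$$

Apply Proposition 4.3 and (13), and let $\vartheta\to1$. This gives (2) with the constant $c$. The inequality in (C1) extends to $t=a,b$ by continuity, since $\vartheta y$ is admissible at nearby times.

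Now assume (C1), and let $\bar z\ne0$ be critical with $\Omega(\bar z)<\infty$. Propositions 4.3 and 4.4 give $\Omega(\bar z)\ge c\liminf\gamma/\delta^2$. This lower limit is positive, because $\gamma=o(\delta^2)$ forces the limit direction to vanish by Lemma 4.1. Taking $c>0$ proves (ii), and taking $c=0$ proves (iii). □

**Corollary 4.1** *Let Assumptions 3.1–3.3 and (C1)–(C3) hold. Then the SSC (25) of [3] hold for every $C^2$ feedback representation of the singular controls for which the induced problem is normal.*

*Proof* Let $z'\ne0$ be tangent to the constraints of the induced problem. By normality it is the velocity of a feasible $C^2$ curve $z(\varepsilon)$. Along this curve, $v/\varepsilon$ tends to a measure with atoms $-[\hat u]^it_i'$ at the switching times, and $\delta x(0)/\varepsilon\to x_0'$. Hence $\liminf\gamma/\varepsilon^2>0$. By (13), the Hessian of the induced Lagrangian is positive on $z'$. □

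The resulting procedure is:

Step 1: Compute an extremal and check Assumptions 3.1–3.3.
Step 2: Compute $L_t,B,Q$ and check (C1), (C2).
Step 3: Compute $W_t$ and the fundamental matrix of (5).
Step 4: Check (C3).

## 5 Special Cases and an Example

### 5.1 Order One and Intrinsic Order

Suppose that $[X_j,X_{j+1}]\equiv0$ for $j<q$, which includes $q=1$. Then $L_t=Ry_q^2$ with $R=\frac12\lambda[X_q,X_{q+1}]$, and (C1) means $R>0$ on $S$. Condition (C2) follows from it, since $\mathcal R^\circ=R\eta_q^2$ and $\sigma^\circ\dot\eta_1\ge0$.

Only the component $w_1$ belonging to $y_q$ enters $Bw$ and $w^TQ$. The bound $E_t(p_1,0)\le p_1^2/(4R)$ gives $W_t(w)\ge Rw_1^2$, and long constant cells give equality for $w=(w_1,0)$. Thus (C3) reduces to positivity of a quadratic form of the familiar Goh type.

### 5.2 Order Two

**Proposition 5.1** *Let Assumptions 3.1, 3.2 and (R) hold at a strong local minimum. If $\lambda[X_1,X_2]\equiv0$ on $S$, then Assumption 3.3 holds on $S$ with $q=2$.*

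*Proof* Use $q=2$ on $S$ and $q=1$ on the other singular arcs. Put $e(t)=\lambda^sb_{(3,0)}(t,x^s)$. We must show that $e=0$ on $S$.

Part (b) of Assumption 3.3 is void. The proof of Proposition 3.3 therefore gives the same bounds for $\mathcal Y$ and $\mathcal Q$, and

$$\mathcal R=e(t)(3\hat y_1\eta_1^2+\eta_1^3)+O(\omega^2).$$

Hence (6) holds with the integral of this extra term added. The convergence of the states and the construction of the correction in Proposition 4.3 do not involve $\mathcal R$.

For the corrected sequence (14) at $t_0\in(a,b)$ we have $\delta^2=\varepsilon^5$, and thus

$$0\le\Delta l=\varepsilon^4\vartheta^3e(t_0)\int y_1^3\,ds+O(\varepsilon^5).$$

There are admissible cells with $\int y_1^3\ne0$, and the reversal $(y_1,y_2)(s)\mapsto(-y_1,y_2)(-s)$ changes the sign of this integral. So $e(t_0)=0$. □

For $q=2$ we have $M=(y_2,y_1^2)$, $B=(X_3,\frac12[X_1,X_2])$ and $L_t=Ry_2^2+\beta y_2y_1^2+\alpha y_1^4$, where

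$$R=\tfrac12\lambda[X_2,X_3],\qquad\beta=\tfrac12\lambda[X_2,[X_1,X_2]],\qquad\alpha=\tfrac1{24}\lambda\operatorname{ad}_{X_1}^3X_2.$$

Write $V_t=[v^-,v^+]$. Let $\kappa(t)$ be the infimum of $\langle L_t(y)\rangle$ over periodic chains with input in $V_t$, $\langle y_2\rangle=0$ and $\langle y_1^2\rangle=1$.

**Proposition 5.2** *Let $q=2$ and assume (C1). Then $R>0$, $4R\kappa>\beta^2$, and*

$$W_t(w)=Rw_1^2+\beta w_1w_2+\kappa w_2^2\quad\text{for }w_2\ge0,\qquad W_t(w)=\infty\quad\text{for }w_2<0.$$

*If $\beta=0$ and $\alpha\ge0$, then $\kappa\ge\alpha+R/|v^-v^+|$. If in addition $V_t\supset[-1,1]$, then $\kappa\le(6R+9\alpha)/5$.*

*Proof* A periodic chain can be run for many periods and joined to $0$ at both ends in bounded time. So periodic chains may replace cells in $E_t$ and in (C1).

For a periodic chain with $\langle M(y)\rangle=w$ we have

$$\langle L_t(y)\rangle=Rw_1^2+\beta w_1w_2+\langle L_t(y_1,y_2-w_1)\rangle.$$

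By scaling, the infimum of the last term is $\kappa w_2^2$. Hence $E_t$ is the conjugate of the function in the statement. By (C1) and (1), the quadratic form is positive on $\{w_2\ge0\}\setminus\{0\}$, and therefore positive definite. So this function is closed and convex, and it equals $W_t$.

Since $\langle\dot y_1\rangle=0$ and $(\dot y_1-v^-)(v^+-\dot y_1)\ge0$, we have $\langle\dot y_1^2\rangle\le|v^-v^+|$. The identity $1=\langle y_1^2\rangle=-\langle y_2\dot y_1\rangle$ then gives $\langle y_2^2\rangle\ge1/|v^-v^+|$. Together with $\langle y_1^4\rangle\ge1$, this is the lower bound.

For the upper bound, alternate the arches $y_2=\pm(1-s^2)/2$, $|s|\le1$. They give $\langle y_2^2\rangle=2/15$, $\langle y_1^2\rangle=1/3$ and $\langle y_1^4\rangle=1/5$. Now scale this chain. □

Thus, if all orders are at most two, (C3) asks for positivity of a quadratic form under the sign constraints $w_2\ge0$. For the pointwise conditions there is a sufficient algebraic test.

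**Proposition 5.3** *Let $q=2$. Suppose that for each $t\in S$ there are real numbers $c_1,c_2$ such that*

$$(R+c_1v)y_2^2+(\beta+2c_1+3c_2v)y_2y_1^2+(\alpha+c_2)y_1^4 \tag{15}$$

*is a positive definite form in $(y_2,y_1^2)$ for $v=v^\pm$. Then (C1) holds. If moreover $\alpha>0$ and $12\alpha\Delta^2+2\beta\Delta>R$ at a junction, then (C2) holds there.*

*Proof* Along a chain with input $v$, expression (15) equals $L_t+\frac d{ds}(c_1y_2^2y_1+c_2y_2y_1^3)$. This gives (C1), with a uniform constant by compactness of $S$.

For (C2), reversal of time and sign reduces us to $\Delta<0$ with bang side $s<0$. Let $y=y^\circ+\eta$. For $s<0$ we have $y_1\ge y_1^\circ>0$ and $y_2\ge y_2^\circ$. So $y_2$ increases until it reaches $0$ at some $s_1\le0$.

Use $z=y_2$ as the variable up to $s_1$. Since $d(y_1^2)/dz\ge2\Delta$, we have $y_1\ge p^\circ(z):=\sqrt{2\Delta z}$, with equality for $y^\circ$. The cost per unit of $z$ is $Rz^2/y_1+\beta zy_1+\alpha y_1^3$. It is convex in $y_1>0$, and its derivative at $p^\circ$ is

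$$z^2(12\alpha\Delta^2+2\beta\Delta-R)/(p^\circ)^2\ge0.$$

Starting from a time before the support of $\eta$, the cost of $y$ up to $s_1$ is therefore at least the whole cost of $y^\circ$. The cost after $s_1$ is nonnegative by (15), since $y_2(s_1)=0$. This proves (C2) with $c=0$.

The hypotheses are open, so the same holds for $L_{t_0}-\varepsilon L'$ with $L'=\Delta^2y_2^2+y_1^4$ and small $\varepsilon>0$. On the bang side,

$$\sigma^\circ=\Delta(R-2\beta\Delta-12\alpha\Delta^2)s^4/12.$$

For the convex polynomial $L'$ this gives $\sigma^\circ\dot\eta_1\ge0$, and its remainder satisfies $\mathcal R^\circ\ge\Delta^2\eta_2^2$. Adding the two inequalities proves (C2) with $c=\varepsilon\Delta^2$. □

By the formula for $\sigma^\circ$, the weak inequality $12\alpha\Delta^2+2\beta\Delta\ge R$ already follows from the minimum principle.

### 5.3 Dependence on an Inactive Control Bound

For $K\ge0$ and $u^{\max}>0$ consider

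$$
\begin{aligned}
\min\quad&x_4(2)+x_1(2)^2+x_2(2)^2-K\big(x_3(2)-\tfrac13\big)^2,\\
\text{s.t.}\quad&\dot x_1=u,\quad\dot x_2=x_1,\quad\dot x_3=x_1^2,\quad\dot x_4=x_2^2+x_1^4,\\
&x(0)=(1,-\tfrac12,0,0),\qquad-1\le u\le u^{\max}.
\end{aligned}
$$

Let $\hat u=-1$ on $[0,1)$ and $\hat u=0$ on $S=[1,2]$. Then $\hat x_1=\hat x_2=0$ and $\hat x_3=1/3$ on $S$. The minimum principle holds with $\lambda_3=0$, $\lambda_4=1$, and $\sigma=\frac{11}{12}(1-t)^4$ on $[0,1]$.

In the induced problem with the feedback $u=0$, the cost increment is $\frac73(t_1-1)^2+O(|t_1-1|^3)$. So the SSC of [3] hold for all $K$ and $u^{\max}$. The classical second variation for control variations supported in $S$ is

$$\int_S\delta x_2^2\,dt+\delta x_1(2)^2+\delta x_2(2)^2.$$

It is positive and also independent of both parameters.

Here $X_1=e_1$, $X_2=(0,1,2x_1,4x_1^3)^T$ and $X_3=2x_2e_4$. Assumptions 3.1–3.3 hold with $q=2$, and so does (R). We find $L_t=y_2^2+y_1^4$ and $B=(0,e_3)$. Proposition 5.3 with $c_1=c_2=0$ gives (C1) and (C2). On critical directions,

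$$\Omega=h_1^2+h_2^2+\int_1^2(w_1^2+\kappa w_2^2)\,dt-K\Big(\int_1^2w_2\,dt\Big)^2,\qquad w_2\ge0.$$

By Theorem 4.1, the extremal is a strict strong local minimum if $K<\kappa$, and it is not a strong local minimum if $K>\kappa$.

Take $K=4$ and apply Proposition 5.2. For $u^{\max}<1/3$ we have $\kappa>4$, so the extremal is locally optimal. For $u^{\max}\ge1$ we have $\kappa\le3$, so it is not. Hence no test that ignores the inactive bound $u^{\max}$ can decide its optimality.

## 6 Conclusions

Under Assumptions 3.1–3.3 and (R), strong local optimality with growth (13) is equivalent to (C1)–(C3). The first-order variational equation thus suffices for a comparison with all admissible controls, also on singular arcs of higher order, once additional inputs are admitted.

Unlike the SSC of the induced problem, these conditions are infinite-dimensional. For orders one and two, (C3) is linear-quadratic, with a sign constraint in the second case. For non-intrinsic orders $q\ge3$, the function $W_t$ is given only by its cell problem. Simultaneously singular components, saturated singular controls and arcs whose order changes along the arc are not covered.
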